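# Robust Distinguishability of Stochastic Discrete Event Systems Is Decidable for Three Observation Sites and Undecidable for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic discrete event system is watched by $m$ observation sites, which send their logs to a coordinator once one of them has recorded $\kappa$ events. The order of events across sites is lost. We ask whether, for all large $\kappa$, the coordinator can tell two given systems apart at the first synchronization, with error exponentially small in $\kappa$, even if a small constant fraction of the symbols has been inserted or deleted. For probabilistic finite automata with rational probabilities that never become permanently unobservable, we prove that this question is decidable for $m\le 3$ and undecidable for every $m\ge4$. The same boundary holds for fault diagnosis under these requirements. It also holds for the question whether $o(\kappa)$ expected edits can hide the initial state at the first synchronization. For up to three sites we obtain an exact algebraic criterion. With four sites a phase transition appears, and we encode Post's correspondence problem at its critical exponent.

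## I. Introduction

Large discrete event systems (DESs) are rarely observed from a single place. Their events are recorded at several sites without a common clock, and a coordinator has to combine the local records [2]. Fault diagnosis and opacity both depend on how much these records reveal once their relative order is lost.

Sun, Hadjicostis and Li [1] study this question for the decentralized observation-based (DO-based) protocol, in which all sites transmit their records when one of them reaches a threshold. For given thresholds, they construct state estimators and verify opacity. The construction grows exponentially with the thresholds and must be repeated for each choice. It therefore leaves a design question open: *what can the coordinator, or an eavesdropper, still learn when synchronizations become arbitrarily rare?* Diagnosis from tampered synchronization information is also left to future work in [1].

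For logical models the outlook is negative. Diagnosability under unbounded communication delay is undecidable with two sites [3]; see [4] for a recent undecidability result on decentralized decisions. Stochastic diagnosability was introduced in [5], and distinguishability of hidden Markov chains by a single observer is decidable in polynomial time [6], [7]. For several tapes, exact equality of weighted behaviors is decidable [8], [9]. This does not settle our question, because two systems may have different observation laws and still be impossible to separate reliably.

The hidden interleaving of $m$ logs behaves like a random walk with $m-1$ transversal directions. This connects the problem to directed polymers, where arbitrarily weak disorder changes the free energy in one or two transversal dimensions [10], [11], but need not do so in three [12]. The closest result for strings that we know is due to Jeong and Pernice [13]. They separate a random word and its random subsequence from two independent words, with exponentially small error. That result concerns two strings and one family of models. Here both hypotheses are arbitrary probabilistic automata, each with its own hidden interleaving.

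Section II defines robust distinguishability and reduces it to an equivalence of irreducible systems. The contributions are as follows.

- Section III gives a decidable algebraic condition that implies this equivalence for any number of sites.
- Section IV proves that the condition is also necessary for at most three sites, which yields decidability (Theorem 1). Shared events, unobservable events and reducible systems are allowed.
- Section V proves undecidability for four or more sites, even for irreducible systems without shared events (Theorem 2).
- Section VI transfers both results to fault diagnosis and to the enforcement of initial-state opacity by edits, an approach in the spirit of [14].

Several ideas are adapted from earlier work. The quadratic statistic and the coarse graining in Section IV follow Lacoin [11]. The critical moment $5/3$ in Section V was identified for independent polymer environments by Viveros [15], and conditioning on the planted path follows Birkner [16]. The recursion in Lemma 3 is modeled on that of Derrida and Retaux [17]. The polymer results are not used as black boxes.

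## II. Preliminaries

### A. System Model and Protocol

A *plant* is a probabilistic finite automaton $G=(X,E,\{A_\sigma\}_{\sigma\in E},\iota)$. The matrix $A_\sigma$ contains the probabilities of the transitions labeled $\sigma$, the sum $\sum_\sigma A_\sigma$ is stochastic, and $\iota$ is the initial distribution. All probabilities are rational.

Site $a\in\mathcal I=\{1,\dots,m\}$ observes the events in $E_a\subseteq E$. Its *log* of a string $s$ is the natural projection $P_a(s)$. The sets $E_a$ may overlap and need not cover $E$. We assume throughout that an observable event is reachable from every state.

We use the protocol of [1] with a common threshold $\kappa$. The plant runs until some log has length $\kappa$, and the coordinator then receives
$$Y^G_\kappa=(P_1(s),\dots,P_m(s)).$$

For two tuples of logs, $d$ denotes the least total number of insertions and deletions that turns one into the other. For two laws, $W$ denotes the minimum of $\mathbb E\,d$ over all couplings.

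### B. Problem Statement

**Definition 1.** Plants $G$ and $H$ are *robustly distinguishable* if there is $c>0$ such that, for all large $\kappa$, there are sets $\mathcal A,\mathcal B$ with
$$\Pr(Y^G_\kappa\notin\mathcal A)\le e^{-c\kappa},\qquad \Pr(Y^H_\kappa\notin\mathcal B)\le e^{-c\kappa},\qquad d(\mathcal A,\mathcal B)\ge c\kappa .$$
Plant $G$ can be *disguised* as $H$ if $W(Y^G_\kappa,Y^H_\kappa)=o(\kappa)$.

The first property says that neither the error exponent per recorded event nor the tolerated fraction of tampering vanishes as synchronization becomes rare. The second says that a randomized editor with access to all logs can reproduce the law of $Y^H_\kappa$ exactly by changing a vanishing fraction of $Y_\kappa^G$.

**Example 1.** Let $E_1=\{\alpha_0,\alpha_1\}$ and $E_2=\{\beta_0,\beta_1\}$. Using fresh fair bits $i,j$, let $G$, $G'$ and $H$ repeatedly generate $\alpha_i\beta_i$, $\beta_i\alpha_i$ and $\alpha_i\beta_j$, respectively. Two edits disguise $G$ as $G'$. Each single log has the same law under $G$ and $H$. Yet these two plants are robustly distinguishable, since for small $c$ at most $2^{\kappa/2}$ binary words lie within $c\kappa$ edits of a given word of length $\kappa$.

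**Remark 1.** If $\mathcal A$ and $\mathcal B$ only had to be disjoint, two sites would already give undecidability. For morphisms $g,h$, let $G$ write $(w,g(w))$ and $H$ write $(w,h(w))$ for a random nonempty $w$, followed by endless padding. The error tends to zero exactly when $g(w)\neq h(w)$ for all nonempty $w$. Tolerance to edits removes such transient effects.

### C. Reduction to Irreducible Plants

Unobservable events are removed by replacing each observable $A_\sigma$ with $(I-A_{uo})^{-1}A_\sigma$, where $A_{uo}$ is the sum of the unobservable matrices. A shared event is replaced by consecutive private copies, which changes $Y_\kappa$ by at most $m$ edits. We therefore assume that the sets $E_a$ partition $E$.

Let $G$ be irreducible. Write $N(s)\in\mathbb N^m$ for the vector of log lengths after $s$ events, and $r_a$ for the stationary frequency of $E_a$. Hitting times have exponential tails. We also use a standard consequence of the Poisson equation and Azuma's inequality. If $\xi_s$ is a fixed function of the $w$ transitions starting at time $s$, with $|\xi_s|\le b$ and stationary mean $\bar\xi$, then for every initial state and $t\ge1$,
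$$\Pr\Big(\max_{k\le n}\Big|\sum_{s\le k}(\xi_s-\bar\xi)\Big|>Cbwt\sqrt n\Big)\le2e^{-t^2}.\tag{1}$$
Constants $C,c>0$ may change from line to line.

For $S\subseteq\mathcal I$, let $G^S_n$ be the law of the logs at the sites in $S$ after $n$ events of the stationary plant. A *source* is a sequence $\lambda=(\lambda_n)$ obtained as a product of such laws over disjoint sets of sites.

A probability is *negligible* if it decays faster than every power of the size parameter. Laws $p_n$ are *near* $\lambda$ if $p_n$ and $\lambda_n$ can be coupled within $o(n)$ edits outside a negligible event. The *overlap* of two measures is the mass of their minimum.

**Lemma 1.** Let $\lambda,\lambda'$ be sources on the same sites.

1. The limit of $W(\lambda_n,\lambda'_n)/n$ exists. We write $\lambda\sim\lambda'$ if it is zero.
2. Under $\lambda_n$, a 1-Lipschitz function deviates from its mean by more than $\epsilon n$ with probability at most $2e^{-c\epsilon^2n}$.
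3. If, along an infinite set of $n$, laws near $\lambda$ and laws near $\lambda'$ have overlap at least $n^{-C}$, then $\lambda\sim\lambda'$.

*Proof.* Runs from two states can be coupled within $O(1)$ expected edits: wait until the first visits the initial state of the second, and let the second copy what follows. Hence $W(\lambda_n,\lambda_n')$ is subadditive up to a constant, which gives 1). The same coupling bounds the increments of the Doob martingale of a 1-Lipschitz function, which gives 2).

For 3), Kantorovich duality provides a 1-Lipschitz function whose two means differ by $W(\lambda_n,\lambda'_n)$. Under each of the two nearby laws, it is within $o(n)$ of the respective mean outside a negligible event. The overlap is not negligible, so the means differ by $o(n)$. ∎

The limit in 1) is an analogue, for several logs, of Feldman's $\bar f$ distance [18]. The relation $\sim$ is an equivalence and is preserved by marginals and products. We write $G\sim H$ for $G^{\mathcal I}\sim H^{\mathcal I}$. Equivalent plants have the same rate vector $r$.

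**Proposition 1.** Regard the reachable closed classes of arbitrary plants $G$ and $H$ as irreducible plants.

1. $G$ and $H$ are robustly distinguishable if and only if no class of $G$ is equivalent to a class of $H$.
2. $G$ can be disguised as $H$ if and only if both plants give the same total absorption probability to each equivalence class of $\sim$.

*Proof.* Condition on absorption in a class $K$ with rates $r$, and put $n=\lfloor\kappa/\max_ar_a\rfloor$. By (1), for every $\epsilon>0$, we can couple $Y_\kappa$ within $\epsilon\kappa$ edits of $K^{\mathcal I}_n$, except with probability $e^{-\Omega(\kappa)}$. Equivalent classes thus give conditional laws at $W$-distance $o(\kappa)$.

For two inequivalent classes, some 1-Lipschitz function concentrates exponentially around two values that are $\Omega(\kappa)$ apart. If the rates differ, take the length of a suitable log, since $r/\max_a r_a$ determines $r$. Otherwise take the Kantorovich function. Intersecting finitely many such events gives each class a set of conditional probability $1-e^{-\Omega(\kappa)}$, and the sets of inequivalent classes are $\Omega(\kappa)$ apart. Both claims follow. ∎

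In particular, exactly one of the two properties in Definition 1 holds for a pair of irreducible plants.

## III. An Algebraic Criterion for Equivalence

In Sections III and IV, $G$ and $H$ are irreducible and have the same rates. Sites of rate zero are discarded. For a vector $x$ of log positions, put $\hat x_a=x_a/r_a$.

### A. Coincidence Series and Null Polynomials

A nonempty word $u\in E_a^*$ *occurs at position* $i\ge1$ if letters $i+1,\dots,i+|u|$ of log $a$ spell $u$. Letter $i$ is the *anchor* of this occurrence. Its *span* is the closed time interval from the anchor to its last letter. A tuple of occurrences is *connected* if the intersection graph of its spans is connected.

**Definition 2.** The *coincidence series* $\Phi^S_G((u_a)_{a\in S})$ is the expected number of connected tuples of occurrences of the words $u_a$ whose earliest span begins at time 1, for the stationary plant. It is zero if some $u_a$ is empty. We extend it multilinearly to noncommutative polynomials $f_a=\sum_uf_a(u)u\in\mathbb R\langle E_a\rangle$.

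For a path $\mu$ of a plant, let $p(\mu)$ be its probability and $N(\mu)$ its vector of log lengths. Fix $k_0=1500$; this constant is not optimized.

**Definition 3.** A polynomial $f\in\mathbb R\langle E_a\rangle$ without constant term is *null* if
$$\sum_\mu p(\mu)\,f(P_a(\mu))\,\varphi(N(\mu))=0\tag{2}$$
for both plants, every pair of states, and every polynomial $\varphi$ on $\mathbb R^m$ of degree less than $k_0$. The sum is over the paths between the two states that end with an event of $E_a$. The set of null polynomials is denoted by $\mathcal N_a$.

The criterion is the following.

> **Condition (C).** For every site $a$, $\Phi_G^{\{a\}}=\Phi_H^{\{a\}}$. For every $S$ with $|S|\ge2$, at least one of $\Phi_G^S-\Phi_H^S$ and $\Phi_G^S+\Phi_H^S$ vanishes on $\prod_{a\in S}\mathcal N_a$.

We use the theorem of Harju and Karhumäki [8], [9]: it is decidable whether two finite multitape automata have the same number of accepting runs on every tuple of words. After clearing denominators and separating positive from negative runs, it decides whether a rationally weighted multitape automaton computes zero.

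**Proposition 2.** Each $\mathcal N_a$ is an ideal of finite codimension, and (C) is decidable for every $m$.

*Proof.* Put $A_b=\sum_{\sigma\in E_b}A_\sigma$. Consider the algebra homomorphism defined on $\sigma\in E_a$ by
$$\sigma\mapsto z_a\Big(I-\sum_{b\ne a}z_bA_b\Big)^{-1}A_\sigma ,$$
with entries expanded at $z=(1,\dots,1)$ and truncated to degree less than $k_0$. Equation (2) says that $f$ lies in its kernel. Thus $\mathcal N_a$ is the kernel of the direct sum of these maps for $G$ and $H$ and the constant-term map. This sum has a finite-dimensional image.

Compute a prefix-closed set of words whose images form a basis. For each basis word $u$ and letter $\sigma$, subtract from $u\sigma$ its expansion in this basis. The resulting rational polynomials generate $\mathcal N_a$ as a right ideal.

The series $\Phi^S_G$ is computed by a weighted multitape automaton that simulates $G$ and marks each site of $S$ as waiting, active or done. A waiting site may become active at one of its events, which is the anchor. An active site writes each later event on its tape and may then become done. The first event must activate a site, and some site must be active until all are done. The silent transitions have spectral radius less than one and can be eliminated over $\mathbb Q$.

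Fixed prefixes of the tapes can be stored in the finite control. Hence, for each tuple $(g_a)$ of generators, the series
$$(v_a)\mapsto(\Phi^S_G\pm\Phi^S_H)((g_av_a))$$
is computed by a weighted automaton. Condition (C) thus reduces to finitely many zero tests. ∎

### B. Sufficiency

**Proposition 3.** For every $m$, condition (C) implies $G\sim H$.

*Proof.* We prove $G^S\sim H^S$ by induction on $|S|$. If $S=\{a\}$, the log has the same law in both stationary plants when conditioned on the first event lying in $E_a$. The coupling in Lemma 1 and (1) then give $W(G^S_n,H^S_n)=O(\sqrt n)$.

Let $|S|\ge2$. Say that $G$ *splits* if $G^S\sim G^B\otimes G^{S\setminus B}$ for some nonempty proper subset $B$. We show that either $G^S\sim H^S$ or $G$ splits, and the same then holds for $H$.

This suffices. If both plants split, let $A$ range over the common refinement of the two partitions. Taking marginals and using the induction hypothesis gives
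$$G^S\sim\bigotimes_AH^A\sim\bigotimes_AG^A\sim H^S.$$

*Step 1: decomposition.* Let $\Omega_a=E_a^{\lfloor r_an\rfloor}$, and restrict both series to $\prod_{a\in S}\Omega_a$. Let $G_{n,x}$ and $H_{n,x}$ be the stationary laws of the words of these lengths at positions $x$. Write $p_n=G_{n,(1,\dots,1)}$, which is near $G^S$.

A span of $O(n)$ letters lasts $O(n)$ steps, up to an exponential tail. Hence both restricted series have polynomial mass and, up to negligible mass,
$$\Phi^S_H\le\sum_{x\in[1,Cn]^S}H_{n,x}.\tag{3}$$
With probability bounded away from zero, the occurrences at positions $(1,\dots,1)$ are connected and begin at time 1. So $p_n$ and $\Phi_G^S$ have overlap at least $c$.

Let $\Delta=\Phi_G^S\pm\Phi_H^S$ be the series given by (C). The annihilator of $\mathcal N_a\cap\mathbb R^{\Omega_a}$ in $\ell^1(\Omega_a)$ has dimension bounded independently of $n$. By Auerbach's lemma, it is the range of a projection $\Pi_a$ that is a sum of $O(1)$ rank-one operators of norm one. The adjoint of $1-\Pi_a$ maps into $\mathcal N_a$, so $\prod_a(1-\Pi_a)\Delta=0$. Therefore
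$$\Delta=\sum_{a\in S}\Pi_a\prod_{b<a}(1-\Pi_b)\Delta .$$
It follows that $|\Delta|$ is bounded by a sum of $O(1)$ measures of polynomial mass, each a product across a partition $\{a\}\cup(S\setminus\{a\})$.

For either sign, $\Phi_G^S\le\Phi_H^S+|\Delta|$. By (3), $p_n$ has overlap at least $n^{-C}$ either with a product law or with some $H_{n,x}$, $x\in[1,Cn]^S$.

*Step 2: removing the offset.* Consider the second case. If the numbers $\hat x_a$ differ by at most $n^{3/4}$, then $H_{n,x}$ is near $H^S$, by (1) and stationarity. If this happens for infinitely many $n$, Lemma 1 gives $G^S\sim H^S$.

Otherwise, a gap of length at least $n^{3/4}/m$ separates the numbers $\hat x_a$ with $a$ in some set $B$ from the larger ones. Put $n'=\lfloor n^{3/4}/3m\rfloor$ and keep only the prefixes of lengths $\lfloor r_an'\rfloor$. This does not decrease the overlap.

Outside a negligible event, the prefixes in $B$ end before a deterministic time $t_0$, and the others begin after it. Given the state at $t_0$ and $N(t_0)$, the two groups are independent. There are polynomially many such conditions. Hence $p_{n'}$ has overlap at least $n^{-C}$ with a product law.

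*Step 3: identifying the product.* It remains to treat the case where, for a fixed $B$ and infinitely many $n$, the law $p_n$ has overlap $\epsilon\ge n^{-C}$ with a product law $\nu\otimes\nu'$ across $B$ and $S\setminus B$.

The set on which $\nu$ exceeds $4/\epsilon$ times the marginal $p_n^B$ has $p_n^B$-probability at most $\epsilon/4$. The same holds for $\nu'$. So $p_n$ has overlap at least $\epsilon^3/32$ with $p_n^B\otimes p_n^{S\setminus B}$. By Lemma 1, $G$ splits. ∎

## IV. Verification With at Most Three Sites

### A. From Local Detectors to Distinguishability

A *detector of scale $L$* decides whether a point $z\in\mathbb Z^m$ *fires*. It applies one fixed rule to the letters of each log $a$ numbered $z_a+j$, where $r_aL/2\le j\le3r_aL$. If one of these numbers is not positive, $z$ does not fire. We write $|z|$ for the maximum norm. The next lemma holds for every $m$.

**Lemma 2.** Suppose that, along a sequence $L\to\infty$, there are detectors with the following properties.

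- (a) Under $G$, from every initial state, each $z$ with $|z|\le\sqrt L$ fires with probability at least $0.99$.
- (b) Under $H$, from a fixed base state, each $z$ with $|z|\le L^2$ fires with probability at most $\epsilon_L$, where $\epsilon_L\to0$.

Then $G\not\sim H$.

*Proof.* Fix a large $L$ and consider $n=10LM$ events, with $M\to\infty$. The constants below depend on neither $L$ nor $M$.

Positions $0=z_0\le\dots\le z_M$ cut a tuple of logs into $M$ *stretches*. Stretch $j$ is *good* if its length at each site $a$ lies in $[9r_aL,11r_aL]$ and at least half of the points within $\sqrt L$ of $z_j$ fire. This depends only on the letters in the stretch.

Under $G$, take $z_j=N(10Lj)$. By (a) and (1), each stretch is good with probability at least $0.97$. So, with probability at least $0.9$, at least $M/2$ stretches are good and
$$\sum_j|z_{j+1}-z_j-10Lr|\le CM\sqrt L.\tag{4}$$
Increase this $C$ by one. Call a tuple *marked* if it has a cutting that satisfies (4) and has at least $M/4$ good stretches. With probability at least $0.9$, every tuple within $M/4$ edits of the logs of $G$ is marked. It suffices to show that the logs of $H$ are marked with probability at most $0.1+o(1)$, because this gives $W=\Omega(M)$.

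Cut the run of $H$ into *pieces*, each ending at the first visit to the base state after at least $L$ steps. The pieces are independent and identically distributed, and the first $10M$ cover $n$ events. Let $v_i$ be the vector of log lengths after $i$ pieces. With probability at least $0.9$,
$$\sum_{i<10M}|v_{i+1}-v_i-Lr|\le CM\sqrt L.\tag{5}$$

Assume that (5) holds and that the logs are marked. A piece *meets* a stretch at site $a$ if their closed intervals of positions in log $a$ intersect. Call a piece *normal* if its length at each site $a$ lies in $[r_aL/2,2r_aL]$.

By (5), the abnormal pieces number $O(M/\sqrt L)$ and contain $O(M\sqrt L)$ letters. They therefore meet $O(M/\sqrt L)$ good stretches. Every other good stretch meets $O(1)$ pieces, and a normal piece meets $O(1)$ good stretches. Hence there is a set $J$ of at least $cM$ good stretches that meet pairwise disjoint sets $\mathcal S_j$ of normal pieces.

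Record the following *description*:

- the set $J$;
- the vectors $\lfloor z_j/\sqrt L\rfloor$ and $\lfloor v_i/\sqrt L\rfloor$;
- for each $j\in J$ and each site, the first and last piece that meet stretch $j$ at that site.

There are at most $C^M$ descriptions. Indeed, by (4) and (5), the rounded increments differ from fixed integer vectors by $O(M)$ in total, and the piece numbers are monotone in $j$.

Fix a description. For $j\in J$, concatenate the pieces in $\mathcal S_j$ in their order. The result is distributed as the beginning of a run of $H$ from the base state. If the description is realized, stretch $j$ appears in this run at a position of size $O(L)$, which the description determines up to $O(\sqrt L)$.

Thus at least $L^{m/2}/2$ points of a fixed cube of side $O(\sqrt L)$ fire while reading only these pieces. By (b) and Markov's inequality, this event has probability $O(\epsilon_L)$. These events are independent for $j\in J$. The total probability is at most $C^M(C\epsilon_L)^{cM}$, which tends to zero when $L$ is large. ∎

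### B. Construction of a Detector

**Proposition 4.** If $m\le3$ and (C) fails, then $G\not\sim H$.

*Proof.* Suppose that $\Phi^{\{a\}}_G(u)\ne\Phi^{\{a\}}_H(u)$. The number of occurrences of $u$ is then a Lipschitz function whose means differ by $\Omega(n)$, and we are done.

Otherwise, for some $S$ with $|S|\in\{2,3\}$, neither of $\Phi_G^S\pm\Phi_H^S$ vanishes on $\prod\mathcal N_a$. Their product does not vanish either, as one sees on a line through two witnesses. So there are null polynomials $f=(f_a)$ for which $\theta_G=\Phi^S_G(f)$ and $\theta_H=\Phi_H^S(f)$ satisfy, say, $\theta_G^2>\theta_H^2$.

From now on, only occurrences of words in the supports of the $f_a$ are considered. For $x\in\mathbb Z^S$, put
$$\omega_x=\prod_{a\in S}\sum_uf_a(u)\,\mathbf 1\{u\text{ occurs at position }x_a\text{ of log }a\}.$$

Assume $1\in S$. Fix a smooth function $\beta\ge0$ supported in $(1,2)$ with integral one. Fix also a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-2,2]$ and equal to one on $[-1,1]$. For a large constant $K$, let
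$$\psi_t(x)=\beta\Big(\frac{\hat x_1}{t}\Big)\prod_{a\in S\setminus\{1\}}\chi\Big(\frac{\hat x_a-\hat x_1}{K\sqrt t}\Big).$$
This is a bump on a tube of length $t$ and width $O(\sqrt t)$.

Let $q\to\infty$, $\ell=2^q$ and $L=\ell^{30}$. With $t$ ranging over $\ell,2\ell,\dots,2^{q-1}\ell$, define
$$\Psi(x,y)=\psi_L(x-z)\sum_t\frac{\psi_t(y)}t,\qquad T=\frac1{Lq}\sum_{x,y}\Psi(x,y)\,\omega_x\omega_{x+y}.$$
The point $z$ fires if $T>(\theta_G^2+\theta_H^2)/2$.

We analyze $T$ under either plant, writing $\theta$ for its value of $\Phi^S(f)$. All estimates are uniform in the initial state and in $|z|\le L^2$. The notation $\tilde O$ hides powers of $\log L$.

A term of $T$ consists of *early* occurrences at $x$ and *late* occurrences at $x+y$. Call it *proper* if the early tuple and the late tuple are both connected. Let $T'$ be the part of $T$ formed by the proper terms.

Let $\xi_s$ be the sum of $\prod_af_a(u_a)$ over the connected tuples that begin at time $s$. Its stationary mean is $\theta$. Outside a negligible event, the run is *regular*, meaning that up to time $L^3$:

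- (R1) every site records an event in any $\log^2L$ consecutive steps;
- (R2) $|N(s')-N(s)-(s'-s)r|\le C\sqrt{|s'-s|}\log L$;
- (R3) $|\sum_{s\in I}(\xi_s-\theta)|\le|I|^{2/3}$ for all intervals $I$ of length $\lfloor\ell^{1/4}\rfloor$.

For (R3), apply (1) after discarding the tuples that last more than $C\log^2L$ steps.

*Step 1: proper terms.* On a regular run, a connected tuple that begins at time $s$ has position $N(s)+\tilde O(1)$, and there are $\tilde O(1)$ such tuples. At scale $t$, only $O(Lt)$ pairs of starting times contribute. Their weights vary by $O(t^{-1}\ell^{-1/4})$ when both times move within intervals of length $\ell^{1/4}$. Freezing the weights on such intervals and using (R3), we get
$$T'=\theta^2\Theta+o(1),\qquad \Theta=\frac1{Lq}\sum_{s,s'}\Psi\big(N(s),N(s')-N(s)\big).\tag{6}$$

If all factors $\chi$ are replaced by one, (R2) turns the sums into Riemann sums for $\int\beta$. So $\Theta\le1+o(1)$ on regular runs.

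If $|z|\le\sqrt L$, then for each relevant pair $(s,s')$ the factors $\chi$ equal one except with probability $O(K^{-2})$, by (1). Thus $\mathbb E\Theta\ge1-O(K^{-2})-o(1)$. Given $\epsilon>0$, we can therefore choose $K$ so that $\Pr(\Theta\ge1-\epsilon)\ge0.999$ for all these $z$ and all large $q$.

In view of (6), hypotheses (a) and (b) of Lemma 2 follow once we prove
$$(Lq)^2\,\mathbb E(T-T')^2=O(L^2q).\tag{7}$$
The left side is the expectation of a sum over *configurations* of two improper terms. These have $4|S|\le12$ labeled occurrences and carry the weight $\Psi(x,y)\Psi(x',y')$. We group the configurations by the intersection graph $\Gamma$ of their spans. This graph determines whether the terms are improper, and there are finitely many graphs.

*Step 2: graphs with an isolated vertex.* Choose an isolated occurrence, at site $a$. Write the run up to the end of the last span as $\mu_0\mu\mu_1$, where $\mu_0$ ends with the anchor of this occurrence and $\mu$ ends with its last letter. Every other span lies inside $\mu_0$ or inside $\mu_1$.

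Fix $\mu_0$ and $\mu_1$ together with these other spans, and sum over $\mu$. The graph $\Gamma$ does not change, and the positions in $\mu_1$ are translated by $N(\mu)$. So the weight is a smooth function of $N(\mu)$ whose derivatives of order $k_0$ are $O(\ell^{-k_0/2})$.

By (2), its Taylor polynomial contributes zero. The length of $\mu$ has an exponential tail, so the remainder contributes $O(\ell^{-k_0/2})\,p(\mu_0)p(\mu_1)$.

To sum this over the contributing pairs $(\mu_0,\mu_1)$, insert one fixed admissible path $\mu$ for each pair of end states. This maps the pairs injectively to configurations with all positions $O(L^2)$, and a run contains $O(L^{24})$ such configurations. The total is $O(L^{24}\ell^{-k_0/2})=O(1)$.

*Step 3: graphs without isolated vertices.* Here we take absolute values. Irregular runs contribute a negligible amount, so assume regularity.

The early and late occurrences of one term at one site form a *strand*. A span lasts $\tilde O(1)$ steps, whereas all strands of the term $(x,y)$ last $(1+o(1))\hat y_1\ge\ell/2$ steps. Join two strands if some of their spans meet, and call the resulting components *groups*. There are at most six strands, and each group has at least two. A group is *mixed* if it has strands from both terms.

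*Case 1: no group is mixed.* Consider the first term. Its earliest occurrence meets another early occurrence, and its latest occurrence meets another late one. Since $|S|\le3$, these two pairs share a site.

The strand at that site covers the whole duration of the term, up to $\tilde O(1)$ steps. Hence all early occurrences lie in the first $o(\hat y_1)$ steps of the term, and all late ones lie in the last $o(\hat y_1)$ steps. So neither tuple has an isolated vertex. A graph on at most three vertices without isolated vertices is connected. The term is therefore proper, and this case does not arise.

*Case 2: some group is mixed, and there are at most two groups.* There are $O(\ell^{12})$ choices of $(y,y')$. Given these, the position of one strand leaves $\tilde O(1)$ choices for the rest of its group.

A strand in the mixed group has $O(L)$ possible positions. A strand in the other group then has $O(\sqrt L)$, because another strand of the same term has already been placed. The contribution is $\tilde O(\ell^{12}L^{3/2})=O(L^2)$.

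*Case 3: there are three groups.* Now $|S|=3$, and each group is a pair of strands. In each pair, the early occurrences meet and the late occurrences meet, since otherwise one occurrence would be isolated. Either one pair or all three pairs are mixed.

Let $D_a(i)$ be the number of occurrences that meet an occurrence at position $i$ of log $a$. It is at most a constant times the time that site $a$ needs to record a bounded number of events. So each of its moments is bounded uniformly in $i$.

If all three pairs are mixed, use $2\Psi\Psi'\le\Psi^2+\Psi'^2$. Given $(x,y)$, there are at most $C\prod_aD_a(x_a)D_a(x_a+y_a)$ configurations. By Hölder's inequality, the expected contribution is
$$O\Big(\sum_{x,y}\Psi(x,y)^2\Big)=O(L^2q),$$
because the support of $\psi_t$ has $O(t^2)$ points.

If one pair is mixed, let $b$ be its site in the first term. Let $U(i,j)$ be the total weight of the first terms with $x_b=i$ and $y_b=j$ whose other two strands are paired. Define $U'$ likewise for the second term.

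For a site $a\ne b$, the numbers $x_a$ and $y_a$ range over deterministic sets of sizes $O(\sqrt L)$ and $O(\sqrt j)$. The third strand then has at most $D_a(x_a)D_a(x_a+y_a)$ choices, and $\Psi=O(1/j)$. Hence
$$\|U(i,j)\|_4=O\big(\sqrt{L/j}\big).$$
Using $2UU'\le U^2+U'^2$, we bound the contribution by a constant times
$$\sum_{i,j}\mathbb E\big[U(i,j)^2D_b(i)D_b(i+j)\big]=O\Big(L\sum_{j\le C\ell^2}\frac Lj\Big)=O(L^2q)$$
plus the symmetric sum. This proves (7), and Lemma 2 applies. ∎

**Theorem 1.** Let $m\le3$. Two irreducible plants, normalized as in Section II-C, are equivalent if and only if they have the same rates and satisfy (C). For arbitrary plants, both properties in Definition 1 are decidable.

*Proof.* The first claim follows from Propositions 3 and 4. Closed classes, rates and absorption probabilities are computable, so the second follows from Propositions 1 and 2. ∎

## V. Undecidability With Four Sites

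We reduce from Post's correspondence problem [19]. Given morphisms $g,h:\Sigma^*\to\Sigma^*$, it is undecidable whether there is a *solution*, that is, a word $w\in\Sigma^+$ with $g(w)=h(w)$.

### A. Construction of the Plants

Put $\gamma=|\Sigma|+2$ and
$$\zeta=\sum_{w\in\Sigma^+}\big(\gamma^{-|w|-|g(w)|-4}+\gamma^{-|w|-|h(w)|-4}\big).$$
This is a sum of two convergent geometric series, so it is a computable rational number. Choose a positive integer $k$ such that $\zeta k^2$ is an integer at least 2. Set $\alpha=1/(\zeta k^2)$ and $Q=\zeta k^5$. Then
$$Q^{2/3}\alpha^{5/3}\zeta=1.\tag{8}$$
A rational parameter $\varepsilon\in(0,1)$ will be fixed in Proposition 6.

*Blocks.* A *plain skeleton* consists of independent uniform letters of $\Sigma\cup\{\#,\dashv\}$, up to and including the first $\dashv$. Sites 1, 2 and 3 use plain skeletons.

Site 4 uses a plain skeleton with probability $1/2$. Otherwise it uses a *decoy* $\#^R{\dashv}$, where $R$ is a sum of seven independent geometric variables, with law $\binom{R+6}{6}\gamma^{-R}(1-1/\gamma)^7$. Given that site 4 shows $\#^R{\dashv}$, the skeleton is plain with probability
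$$\eta_R=\Big(1+\gamma\tbinom{R+6}{6}(1-1/\gamma)^7\Big)^{-1}.$$
This is of order $(R+1)^{-6}$.

A *block* is obtained from a skeleton by replacing each $\#$ with an independent uniform *share* in $\mathbb Z_Q$. Each site uses its own copy of the alphabet. Let $\nu$ be the law of four independent blocks, one per site.

*The reader.* A randomized finite-state reader examines four skeletons. It rejects if the fourth was generated as a decoy. Otherwise it repeats the following step.

- If the next letter at site 1 is $\dashv$, it checks that the same holds at the other sites. It then accepts with probability $\varepsilon$ and rejects otherwise.
- If not, it starts a *round*. It chooses $e=g$ or $e=h$ with probability $\alpha$ each, and rejects with probability $1-2\alpha$. It then checks that the skeletons continue with $w\#$, $e(w)\#$, $\#$, $\#$ for some $w\in\Sigma^+$.

Any failed check causes rejection.

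Let $\mathrm{acc}(\mathbf s)$ be the probability of acceptance given the four skeletons $\mathbf s$. Suppose that it is positive and that $\mathbf s$ has $R$ rounds, $j$ of which use a solution $w$. With $|\mathbf s|$ denoting the total length,
$$\mathrm{acc}(\mathbf s)=\varepsilon\eta_R\alpha^R2^j,\qquad \nu(\mathbf s)=\frac{\gamma^{-|\mathbf s|}}{2\eta_R}.$$
Put $\Lambda(\mathbf s)=\mathrm{acc}(\mathbf s)Q^R$. Summing round by round and using (8) gives
$$\sum_{\mathbf s\text{ with }R\text{ rounds}}\nu(\mathbf s)\,\mathrm{acc}(\mathbf s)\,\Lambda(\mathbf s)^{2/3}=\frac{\varepsilon^{5/3}\eta_R^{2/3}}{2\gamma^4}\,\rho^R,\tag{9}$$
where
$$\rho=1+\frac{2^{5/3}-2}{\zeta}\sum_{w\text{ a solution}}\gamma^{-|w|-|g(w)|-4}.$$
Thus $\rho>1$ if there is a solution, and $\rho=1$ otherwise.

*The plants.* Both plants repeat independent *cycles*. In a cycle, each site emits one block, and these four blocks form the *joint quadruple*. A uniformly chosen site then emits one more block.

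In $H$, all blocks are independent. In $G$, the skeletons have the same law as in $H$, but the reader is run on the joint quadruple. If it accepts, the four shares of each round are conditioned to sum to zero.

To realize $G$ with finitely many states, generate the skeleton letters as the reader requests them, and complete the skeletons after a rejection. This is a finite absorbing Markov chain with rational probabilities. Conditioned on either verdict, it is again such a chain, and the new probabilities are computable. The plant draws the verdict first and runs the corresponding chain. In the accepting chain, it stores the partial sum of the shares of the current round.

Both plants are irreducible, and they have the same rates.

### B. Instances With a Solution

**Proposition 5.** If $\rho>1$, then $G\not\sim H$ for every $\varepsilon\in(0,1)$.

*Proof.* Let $R\to\infty$. Choose the value of $j$ that contributes most to (9), and let $\mathcal K$ be the corresponding set of skeleton quadruples. The function $\Lambda$ is constant on $\mathcal K$. With $p=\sum_{\mathbf s\in\mathcal K}\nu(\mathbf s)\,\mathrm{acc}(\mathbf s)$, we have
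$$p\Lambda^{2/3}\ge c\rho^RR^{-5}.$$
Let $\mathcal A$ consist of the block quadruples with skeletons in $\mathcal K$ whose shares sum to zero in every round. Then $\nu(\mathcal A)=p/\Lambda$, while a joint quadruple of $G$ lies in $\mathcal A$ with probability at least $p$.

Set $L=\lceil R/p\rceil$. Let $z$ fire if there is a position $x$ such that:

- $L\le\hat x_1-\hat z_1\le2L$;
- $|(\hat x_a-\hat z_a)-(\hat x_1-\hat z_1)|\le R\sqrt L$ for all $a$;
- in every log $a$, a block ends at $x_a$, and the four blocks that follow have lengths at most $\sqrt L$ and form an element of $\mathcal A$.

Under $G$, with probability $1-o(1)$, there are $\Omega(L)$ cycles between times $1.2L$ and $1.8L$. One of them has its joint quadruple in $\mathcal A$, except with probability $e^{-\Omega(R)}+o(1)$. For $|z|\le\sqrt L$, the restrictions on positions and lengths also hold with probability $1-o(1)$, by (1) and the exponential tails.

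Start $H$ at the beginning of a cycle. Its logs are independent sequences of independent blocks, so each $x$ succeeds with probability at most $\nu(\mathcal A)$. There are $O(R^3L^{5/2})$ candidates. Hence $z$ fires with probability
$$O\big(R^3L^{5/2}p/\Lambda\big)=O\big(R^{6}(p\Lambda^{2/3})^{-3/2}\big)\to0.$$
Lemma 2 applies. ∎

### C. Instances Without a Solution

Here the plants are exactly at the critical exponent. The factor $\eta_R$ supplies the logarithmic moment required by the next lemma.

Let $\xi_0,\xi_1,\dots$ be independent, identically distributed and nonnegative. A *chain* is a nonempty set $I=\{t_1<\dots<t_k\}\subset\mathbb N$, and its weight is
$$\mathrm{wt}(I)=\prod_{i}\xi_{t_i}\prod_{i<k}(t_{i+1}-t_i)^{-3/2}.$$

**Lemma 3.** There are absolute constants $\delta,\delta'>0$ with the following property. If
$$\mathbb E\big[\xi_0^{2/3}(\log_2^+(\xi_0/\delta))^2\big]\le\delta',$$
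then for every $n=2^j$, the total weight of the chains in $[0,n)$ is at most $n^{3/2}$ with probability at least $1/2$.

*Proof.* Put $F(I)=\sum_{t\in I}\log_2^+(\xi_t/\delta)$. A *$j$-chain* is a chain whose gaps are all less than $2^j$. The *$j$-cells* are the intervals $[i2^j,(i+1)2^j)$.

Let $Y_j(i)$ be $2^{-3j/2}$ times the total weight of the $j$-chains that start in cell 0 and end in cell $i$. Let $\tilde Y_j(i)$ be the same sum with the extra factor $F(I)^3$. Define
$$\mathsf a_j=\sum_i\mathbb E\,Y_j(i)^{2/3},\qquad \mathsf b_j=\sum_i\mathbb E\,\tilde Y_j(i)^{2/3}.$$
By hypothesis, $\mathsf b_0\le\delta'$.

A $(j+1)$-chain splits uniquely into $j$-chains $I_1,\dots,I_k$ separated by gaps in $[2^j,2^{j+1})$. Each such gap contributes at most $2^{-3j/2}$ to the weight and advances by one or two $j$-cells. Once the first and last cell of each $I_l$ are fixed, the $k$ sums involve disjoint variables and are independent. Also,
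$$F(I)^3\le k^2\sum_lF(I_l)^3.$$

Now use the subadditivity of $y\mapsto y^{2/3}$. The first $j$-cell has two possible values, and the change of normalization gives the factor $(2^{-3/2})^{2/3}=1/2$. These cancel, so
$$\mathsf b_{j+1}\le \mathsf b_j\sum_{k\ge1}k^3(2\mathsf a_j)^{k-1}.\tag{10}$$

Next consider the $j$-chains with $F(I)<(j+1)/4$. They satisfy $\prod_{t\in I}\xi_t\le\delta^{|I|}2^{(j+1)/4}$. There are $2^j$ starting points, the sum over each gap is less than 3, and a chain ending in cell $i$ has more than $i$ points. For $\delta\le1/6$, these chains thus contribute at most $C2^{-j/4}(3\delta)^{i+1}$ to $Y_j(i)$.

The remaining chains contribute at most $(4/(j+1))^3\tilde Y_j(i)$. Therefore
$$\mathsf a_j\le C\delta^{2/3}2^{-j/6}+16(j+1)^{-2}\mathsf b_j.\tag{11}$$

Suppose that $\mathsf b_i\le2\delta'$ for all $i\le j$. By (11), $\sum_{i\le j}\mathsf a_i\le C(\delta^{2/3}+\delta')$. If $\delta$ and $\delta'$ are small, (10) gives
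$$\mathsf b_{j+1}\le\delta'\prod_{i\le j}(1+C\mathsf a_i)\le2\delta'.$$
By induction these bounds hold for all $j$, and we may assume that $\mathsf a_j\le1/2$. Markov's inequality gives $\Pr(Y_j(0)>1)\le1/2$, which is the claim. ∎

**Proposition 6.** One can compute $\varepsilon$ from the instance so that $\rho=1$ implies $G\sim H$.

*Proof.* Number the blocks of each log from zero. Let $\pi_t\in\mathbb N^4$ contain the numbers of the blocks in the joint quadruple of cycle $t\ge0$. The path $\pi$ is strictly increasing in every coordinate, and the coordinates of $\pi_t$ sum to $5t$. Its increment over $t$ cycles is a shifted multinomial vector with four equally likely classes. So this increment takes any given value with probability at most $C_0t^{-3/2}$, for an absolute constant $C_0\ge1$.

Let $n=2^j$. Let $\mathbb H$ be the law of the four infinite logs of $H$. Let $\mathbb G$ be their law when the first $n$ cycles follow $G$ and the later ones follow $H$.

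Relative to $\nu$, a joint quadruple of $G$ has density $1+\phi$, where
$$\phi=\mathrm{acc}(\mathbf s)\big(Q^R\,\mathbf 1\{\text{the shares of every round sum to zero}\}-1\big),$$
and $\phi=0$ if $\mathrm{acc}(\mathbf s)=0$. Writing $\phi(x)$ for its value on the blocks numbered $x$, we have
$$Z=\frac{d\mathbb G}{d\mathbb H}=\mathbb E_{\pi'}\prod_{t<n}\big(1+\phi(\pi'_t)\big)=\sum_{I\subseteq[0,n)}\mathbb E_{\pi'}\prod_{t\in I}\phi(\pi'_t),$$
where $\pi'$ is an independent copy of $\pi$.

Under $\mathbb G$, let $\mathcal F$ consist of the true path $\pi$, all skeletons and all verdicts. Fix $\pi'$ and $I$. The factors $\phi(\pi'_t)$ use distinct blocks, and each factor has mean zero over the shares of any one of its blocks.

Given $\mathcal F$, the shares of any three blocks of an accepted quadruple are independent and uniform. So the product has conditional mean zero unless the blocks it uses form a union of accepted joint quadruples.

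In that case, monotonicity forces the $i$th quadruple selected from $\pi'$ to be the $i$th quadruple of this union. Comparing coordinate sums gives $\pi'_t=\pi_t$ for all $t\in I$. Each factor then lies between $0$ and $\Lambda$.

Let $\xi_t=C_0\Lambda(\mathbf s_t)$ if the skeletons $\mathbf s_t$ of cycle $t$ are accepted, and $\xi_t=0$ otherwise. These variables are independent and identically distributed. Averaging over $\pi'$, we obtain
$$\mathbb E[Z\mid\mathcal F]\le1+\sum_{\emptyset\ne I\subseteq[0,n)}\mathrm{wt}(I).$$

A cycle with $R$ rounds has $\xi_t\le C_0Q^R$. If $\rho=1$, equation (9) gives
$$\mathbb E\big[\xi_0^{2/3}(\log_2^+(\xi_0/\delta))^2\big]\le C\varepsilon^{5/3}(\log Q)^2\sum_{R\ge0}(R+1)^{-4}(R+1)^2,$$
with an absolute constant $C$. The series converges. So we can compute from $Q$ a rational $\varepsilon$ that makes the right side at most $\delta'$.

By Lemma 3 and Markov's inequality, $Z\le4n^{3/2}$ with $\mathbb G$-probability at least $1/4$. The overlap of $\mathbb G$ and $\mathbb H$ is $\mathbb E_{\mathbb G}\min(1,1/Z)$, which is therefore at least $n^{-3/2}/16$.

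Finally, keep the first $\lfloor r_an\rfloor$ letters of each log $a$. They all come from the first $n$ cycles. The two resulting laws are near $G^{\mathcal I}$ and $H^{\mathcal I}$, and their overlap has not decreased. Lemma 1 gives $G\sim H$. ∎

**Theorem 2.** For every fixed $m\ge4$, both properties in Definition 1 are undecidable, even for irreducible plants without shared events.

*Proof.* Let the sites beyond the fourth observe nothing. By Propositions 1, 5 and 6, the constructed plants are robustly distinguishable exactly when the instance has a solution. Plant $G$ can be disguised as $H$ exactly when it has none. ∎

## VI. Applications to Opacity and Diagnosis

Consider a plant with a secret and a nonsecret initial distribution. We say that *initial-state opacity is enforceable at vanishing cost* if the plant with the first distribution can be disguised as the plant with the second. An eavesdropper on the edited first synchronization then learns nothing about which distribution was used. The editor sees all logs and need not be finite-state.

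Consider next a plant with a set $X_F$ of faulty states that cannot be left. We call it *robustly diagnosable* if there is $c>0$ such that, for all large $\kappa$, some decision rule has the following property. With probability at least $1-e^{-c\kappa}$, it correctly reports whether the state at the first synchronization is faulty, on every tuple within $c\kappa$ edits of $Y_\kappa$.

**Theorem 3.** Robust diagnosability and enforceability of initial-state opacity at vanishing cost are decidable for $m\le3$ and undecidable for every $m\ge4$.

*Proof.* The opacity problem is an instance of the disguise problem. Conversely, every pair of plants arises in this way from its disjoint union.

For diagnosis, the probability that $X_F$ is first entered after more than $\kappa$ events is exponentially small. So we may ask instead whether $X_F$ is ever entered. If this event has probability zero or one, the plant is robustly diagnosable.

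Otherwise, conditioning on the event and on its complement gives two plants with computable rational probabilities. The required rule exists exactly when these plants are robustly distinguishable. Conversely, every pair arises from its disjoint union, with a fair initial choice and with the states of one plant declared faulty. Theorems 1 and 2 complete the proof. ∎

## VII. Conclusions

We have determined the number of observation sites up to which robust distinguishability under rare synchronization can be verified. With at most three sites, it is governed by finitely many identities between multitape series. With four sites, it can depend on a critical moment of the hidden correlation, and no algorithm decides it. The same boundary applies to robust diagnosis and to enforcing initial-state opacity at vanishing cost.

The procedure for three sites has not been optimized, and it does not compute the best error exponent or the largest tolerable fraction of edits. These quantities remain to be studied, as does the enforcement of opacity by editors that are local to each site.

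## References

[1] D. Sun, C. N. Hadjicostis, and Z. Li, "Decentralized state estimation and opacity verification based on partially ordered observation sequences," arXiv:2502.10367, 2025.

[2] R. Debouk, S. Lafortune, and D. Teneketzis, "Coordinated decentralized protocols for failure diagnosis of discrete event systems," *Discrete Event Dyn. Syst.*, vol. 10, 2000.

[3] R. Sengupta and S. Tripakis, "Decentralized diagnosability of regular languages is undecidable," in *Proc. IEEE CDC*, 2002.

[4] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[5] D. Thorsley and D. Teneketzis, "Diagnosability of stochastic discrete-event systems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[6] T. Chen and S. Kiefer, "On the total variation distance of labelled Markov chains," in *Proc. CSL-LICS*, 2014.

[7] S. Kiefer and A. P. Sistla, "Distinguishing hidden Markov chains," in *Proc. LICS*, 2016.

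[8] T. Harju and J. Karhumäki, "The equivalence problem of multitape finite automata," *Theor. Comput. Sci.*, vol. 78, 1991.

[9] J. Worrell, "Revisiting the equivalence problem for finite multitape automata," in *Proc. ICALP*, 2013.

[10] F. Comets and V. Vargas, "Majorizing multiplicative cascades for directed polymers in random media," *ALEA*, vol. 2, 2006.

[11] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Commun. Math. Phys.*, vol. 294, 2010.

[12] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Commun. Math. Phys.*, vol. 123, 1989.

[13] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234, 2026.

[14] Y.-C. Wu and S. Lafortune, "Synthesis of insertion functions for enforcement of opacity security properties," *Automatica*, vol. 50, 2014.

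[15] R. Viveros, "Directed polymer in γ-stable random environments," arXiv:1903.05058, 2019.

[16] M. Birkner, "A condition for weak disorder for directed polymers in random environment," *Electron. Commun. Probab.*, vol. 9, 2004.

[17] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: A toy model," *J. Stat. Phys.*, vol. 156, 2014.

[18] J. Feldman, "New K-automorphisms and a problem of Kakutani," *Israel J. Math.*, vol. 24, 1976.

[19] E. L. Post, "A variant of a recursively unsolvable problem," *Bull. Amer. Math. Soc.*, vol. 52, 1946.
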